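# The Logarithmic Cost of Depth in Affine Spiking Neural Networks Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how depth affects the capacity of affine spiking neural networks, which combine positive synaptic weights with an affine encoder and decoder. Neuman, Dold and Petersen bounded the metric entropy of such networks by the number $\mathsf M$ of parameters times a logarithm containing the depth $\mathsf L$. We show that this dependence on depth is necessary in the worst case. For every large $\mathsf L$, we construct an architecture of size quasi-polynomial in $\mathsf L$ that fits all $\{0,1\}$-labelings of $\Omega(\mathsf M\log\mathsf L)$ points. Its parameters are bounded by absolute constants, its input dimension is polylogarithmic, and every neuron has at most two incoming synapses. Delays behave differently. If the weights are fixed, and the gain of the affine maps and the imbalance of the weights are bounded, then the entropy per synapse at fixed accuracy is $O(\log\log\mathsf L)$. We show that this order is also attained, on larger graphs and without uniform parameter bounds.

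## 1 Introduction

The energy consumed by deep learning has renewed interest in spiking neural networks (SNNs), which compute with the timing of isolated pulses. Spike times can jump when parameters vary, and this obstructs both training and statistical analysis. Neuman, Dold and Petersen [1] avoid the jumps in their *affine SNNs* by admitting only positive synaptic weights. A central result of their paper is a covering number estimate in which depth appears only inside a logarithm. They summarize it by saying that depth has "little to no adverse effect" on generalization.

In this work, we decide between *little* and *no*. There is good reason to suspect that the logarithm is an artifact of the proof. Every neuron is nonexpansive, and no parameter is used twice. With bounded gain and weights bounded away from zero, changing one weight by $\delta$ changes the output by $O(\delta)$, whatever the depth. Yet a capacity of $\mathsf M\log\mathsf L$ requires an average weight to contribute on the order of $\log\mathsf L$ bits at a fixed output accuracy.

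We find the following.

1. **The factor $\log\mathsf L$ is necessary.** Certain affine SNNs of quasi-polynomial size and with uniformly bounded parameters shatter $\Omega(\mathsf M\log\mathsf L)$ points (Theorem 3.1). Their worst-case generalization gap from $m\ge C\mathsf M\log\mathsf L$ samples has exact order $\sqrt{\mathsf M\log\mathsf L/m}$ (Corollary 3.2).
2. **For delays, it improves to $\log\log\mathsf L$.** This holds on every graph and for arbitrarily large delays, provided the weights are fixed and the gain and weight imbalance are bounded (Theorem 3.3).
3. **The factor $\log\log\mathsf L$ is also necessary** under those hypotheses (Theorem 3.4).

For the lower bounds, we read a network from output to input as a one-player game. The player makes claims about the stored labels, and chance checks these claims against the weights. A single check has an almost invisible effect. We store the labels, with constant redundancy, so that a false claim forces very many further false claims. Their small effects add up to a constant.

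### 1.1 Related work

**Feedforward neural networks.** Superlinear VC dimension goes back to Maass [2], and nearly sharp bounds for ReLU networks are given in [3]. These constructions recover several bits from one weight by thresholding or expansion. A positive-weight spiking neuron can do neither.

**Spiking neural networks.** The closest work is [1], which supplies the model and the upper bound. Its Remark 3.3 shows that the Lipschitz constant with respect to all parameters can grow linearly in $\mathsf L$. The networks used there compute only translations, so the example gives no comparable capacity bound. Maass and Schmitt [4] showed that programmable delays can give a larger VC dimension than programmable weights. In our setting, at a fixed margin, the order is reversed.

Singh, Montúfar and Kutyniok [5] describe firing times as minima of affine functions and construct exponentially many causal regions by folding. Dold, Elbrächter and Petersen [6] bound the number of regions and point out that this folding contracts spike-time differences. Rademacher upper bounds for SNNs acting on spike sequences appear in [7]. We know of no earlier superlinear lower bound for affine SNNs with bounded gain and constant margin.

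**Borrowed ideas.** The game viewpoint is that of public-coin verifiers with small memory [8]. We also use unique paths obtained from convexity [9, 10], membership filters made of random linear equations [11, 12], the quadratic scoring rule [13], and standard polynomial fingerprints. Scoring rules were introduced into proof systems in [14].

## 2 Notions of spiking neural networks

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $[n]=\{1,\dots,n\}$.

### 2.1 Spiking neural network model

Let $G=(V,E)$ be a directed acyclic graph whose longest path has length $\mathsf L$. Each synapse $e=(u,v)$ has a weight $\mathsf w_e>0$ and a delay $d_e\ge0$. A non-input neuron $v$ fires at the time $t_v$ solving $\sum_{e=(u,v)}\mathsf w_e\max\{t_v-t_u-d_e,0\}=1$. A sum of positive parts is the largest of its subsums. Hence, as in [5],

$$t_v=\min_{I\neq\emptyset}\frac{1+\sum_{e=(u,v)\in I}\mathsf w_e(t_u+d_e)}{\sum_{e\in I}\mathsf w_e},\tag{2.1}$$

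where $I$ ranges over sets of synapses entering $v$.

An affine SNN maps $x\in[0,1]^{{\rm d}_0}$ to the ${\rm d_{in}}$ input spike times $W_{\rm in}x+b_{\rm in}$. From the vector $t$ of the ${\rm d_{out}}$ output spike times, it returns the number $W_{\rm out}t+b_{\rm out}$, clipped to $[0,1]$.

Let $\mathcal H(G;\mathsf b,\mathsf B)$ be the class obtained when all synaptic weights are at least $\mathsf b\le1$ and all parameters have modulus at most $\mathsf B\ge1$. Put $\mathsf M={\rm d_{in}d_0}+2\#E+{\rm d_{out}}$. By [1, Section 4], the covering numbers in the uniform norm satisfy

$$\log\mathcal N(\mathcal H(G;\mathsf b,\mathsf B),\varepsilon)\le C\,\mathsf M\log\frac{2\,\mathsf L\,\mathsf B\,{\rm d_0d_{in}d_{out}}}{\mathsf b\,\varepsilon},\qquad 0<\varepsilon\le1.\tag{2.2}$$

We say that a class *shatters* $X$ if every map $X\to\{0,1\}$ is the restriction of one of its members. Thus shattering always includes a full margin.

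### 2.2 Networks as games

A *game* is a finite rooted acyclic graph. At a choice node, the player selects a successor. At a chance node, a successor is drawn from a given distribution. At a terminal node, the player pays a specified coordinate of the input. The *value* is the least expected payment, and it is computed backwards by minima and averages. Two input coordinates are reserved for the constants $0$ and $1$.

The next lemma follows by substitution in (2.1).

**Lemma 2.1.** *Let $y,z\in[0,1]$ and $\theta\in[1/4,3/4]$. If its predecessors fire at $T+y$ and $T+z$, each neuron below fires at $T+2+g$.*

| Neuron | Weights | Delays | $g$ |
|---|---|---|---|
| relay (one predecessor) | $1$ | $1$ | $y$ |
| average | $\theta,\ 1-\theta$ | $1,\ 1$ | $\theta y+(1-\theta)z$ |
| half-minimum | $1/2,\ 1/2$ | $0,\ 2$ | $\min\{y,(y+z)/2\}$ |

Iterating the half-minimum $H$ times, while relaying $z$, gives $\min\{y,z\}$ to within $2^{-H}$. Likewise, $H$ fair averages give any convex combination of $y$ and $z$ to within $2^{-H}$, by following the binary digits of its coefficient. Both constructions use $O(H)$ synapses.

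## 3 Capacity of affine spiking neural networks

### 3.1 Learning the weights

**Theorem 3.1.** *There is an absolute constant $\mathsf B$ with the following property. For every sufficiently large $\mathsf L$, there is a graph $G$ of depth $\mathsf L$ and in-degree at most two, with*

$${\rm d_0=d_{in}}\le(\log\mathsf L)^C,\qquad{\rm d_{out}}=2,\qquad\mathsf M\le\exp\big((\log\mathsf L)^C\big),$$

*such that $\mathcal H=\mathcal H(G;1/4,\mathsf B)$ shatters at least $c\,\mathsf M\log\mathsf L$ points of $\{0,1\}^{{\rm d}_0}$. The encoder can be the identity, and only the synaptic weights need depend on the labeling.*

The proof is in Appendix A.5. On these graphs, at fixed $\varepsilon$, all arguments of the logarithm in (2.2) other than $\mathsf L$ contribute only $O(\log\log\mathsf L)$. Consequently, $\mathsf L$ cannot be replaced in (2.2) by any function of order $\mathsf L^{o(1)}$.

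The obstruction also applies to arguments that avoid covering numbers. Let $\mathcal R$ and $\widehat{\mathcal R}$ denote the risk and the empirical risk for the square loss, with $m$ independent samples and labels in $[0,1]$.

**Corollary 3.2.** *For the class in Theorem 3.1 and $m\ge C\mathsf M\log\mathsf L$,*

$$c\sqrt{\frac{\mathsf M\log\mathsf L}{m}}\le\sup_{\mathcal D}\ \mathbb E\sup_{g\in\mathcal H}\big(\mathcal R(g)-\widehat{\mathcal R}(g)\big)\le C\sqrt{\frac{\mathsf M\log\mathsf L}{m}},$$

*where $\mathcal D$ ranges over data distributions. Moreover, every learning algorithm has expected risk at least $c\,\mathsf M\log\mathsf L/m$ for some input distribution and some noiseless target in $\mathcal H$.*

The proof is in Appendix A.6.

### 3.2 Learning the delays

Now fix $G$, the synaptic weights, the encoder and $W_{\rm out}$. Let $\mathcal H_{\rm delay}$ be the class obtained as the delays range over $[0,\infty)$ and $b_{\rm out}$ ranges over $\mathbb R$.

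The *gain* is $\Lambda=\max\{1,\rho\|W_{\rm out}\|_{\ell^1}\}$, where $\rho$ is the largest $\ell^1$ norm of a row of $W_{\rm in}$. The *imbalance* $\kappa$ is the largest ratio, over all non-input neurons, of the total incoming weight to the smallest incoming weight.

**Theorem 3.3.** *For $0<\varepsilon\le1$,*

$$\log\mathcal N(\mathcal H_{\rm delay},\varepsilon)\le(\#E+1)\log\Big(\frac{C\Lambda}{\varepsilon}\log\frac{2\kappa\mathsf L\Lambda}{\varepsilon}\Big).$$

**Theorem 3.4.** *For every sufficiently large $\mathsf L$, there is a class $\mathcal H_{\rm delay}$ of depth $\mathsf L$, with $\kappa\le2$ and $\Lambda\le C$, that shatters at least $c\,\#E\log\log\mathsf L$ points.*

The proofs are in Appendices A.7 and A.8. Theorem 3.4 asserts neither quasi-polynomial size nor uniformly bounded parameters.

## 4 Storing labels in a game

A node of a game does not know how it was reached. Sharing nodes is necessary to save synapses, but it lets the player lie about the past. Our first tool exposes such lies. The four lemmas of this section are proved in Appendices A.1–A.4.

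### 4.1 Tracks

For $N,n\in\mathbb N$, let $\Pi=(\mathbb Z/Nn^2\mathbb Z)^2$. An *$(N,n)$-track* is a pair $\lambda=(p,v)\in\Pi\times[n]$. Its *position* at time $\tau$ is $\lambda(\tau)=p+\tau(v,v^2)$. At each time, exactly $n$ tracks occupy each position.

**Lemma 4.1.** *If tracks $\lambda^0,\dots,\lambda^N$ satisfy $\lambda^\tau(\tau)=\lambda^{\tau-1}(\tau)$ for all $\tau\in[N]$, and $\lambda^N(N+1)=\lambda^0(N+1)$, then they all coincide.*

### 4.2 A hierarchical memory

Fix positive integers $J,S_0,n_0$ and $k_j,h_j$ for $j\in[J]$, together with $0<\beta_1\le\dots\le\beta_J\le1/8$. For $j\in[J]$, put

$$R_j=k_jh_j,\qquad S_j=(1-5\beta_j)R_j,\qquad n_j=(1-2\beta_j)S_{j-1}2^{S_j},\qquad N_j=k_j\cdots k_J,$$

and let $N_0=N_1$. We assume that all these numbers are integers.

An *address of level* $j\in\{0,\dots,J\}$ is a tuple

$$\alpha=(\lambda_0,\dots,\lambda_j;\ \omega_{j+1},\dots,\omega_J).$$

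Here $\lambda_i$ is an $(N_i,n_i)$-track. The entry $\omega_i=(r_i,a_i,u_i,p_i)$ consists of $r_i\in[k_i]$, $a_i\in[h_i]$, $u_i\in\mathbb F_2^{S_i}$ and a position $p_i$ for such tracks.

For $j\ge1$, the *child* $\alpha[r,a,u]$ is obtained by replacing $\lambda_j$ with $\omega_j=(r,a,u,\lambda_j(\tau))$. The time $\tau\in[N_j]$ is the lexicographic rank of $(r_J,\dots,r_{j+1},r)$. Every address of level $j-1$ therefore has exactly $n_j$ parents.

Each address of level $j$ will hold a word $y(\alpha)\in\mathbb F_2^{S_j}$. Counting parent–child pairs shows that the total numbers $T_j$ of bits on the levels satisfy

$$T_j=(1-5\beta_j)(1-2\beta_j)\,T_{j-1}.\tag{4.1}$$

The *tables* assign to every address $\alpha$ of level $j\ge1$ a mask $z(\alpha)\in\mathbb F_2^{S_j}$ and affine hyperplanes $A(\alpha,r,a,u)\subset\mathbb F_2^{S_{j-1}}$.

Given the tables and the words of level $J$, we fill the memory downwards. Put $u(\alpha)=y(\alpha)+z(\alpha)$, and call $\alpha$ an *owner* of each child $\alpha[r,a,u(\alpha)]$. It requests that this child's word lie in $A(\alpha,r,a,u(\alpha))$. Each address receives the lexicographically first word meeting the requests of all its owners, or zero if there is no such word.

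Addresses of level $0$ are declared *complete* and *sound*. For level $j\ge1$, we define:

- $\alpha$ is *complete* if all its requests are met and all children it owns are complete.
- A pair $(r,a)$ *exposes* $u$ at $\alpha$ if $\alpha[r,a,u]$ is sound and its word lies outside $A(\alpha,r,a,u)$.
- $\alpha$ is *sound* if every $u\ne u(\alpha)$ is exposed by at least $\beta_j^2R_j$ pairs.

**Lemma 4.2.** *Suppose that $2^{-\beta_jR_j}\le\beta_j$ for all $j$, and*

$$2^{-\beta_JR_J}+3R_1\cdots R_J\sum_{j=1}^Je^{-\beta_j^2S_{j-1}/2}\le\frac1{100}.$$

*Then there are tables such that, for uniformly random words on level $J$, the expected fraction of level-$J$ addresses that are incomplete or unsound is at most $1/100$.*

### 4.3 Amplifying a bias

The *$h$-counter* turns $k=h^2$ bits into one. It starts at a uniformly random $a_1\in[h]$ and receives one bit in each round. After receiving the bit, it stays put with probability $1/2$. Otherwise it moves up on a $1$ and down on a $0$, unless this would take it out of $[h]$. Finally, it returns $1$ with probability $(1+\psi(a_{k+1}))/2$, where

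$$\psi(a)=-\cos\big(\pi(a-\tfrac12)/h\big).$$

**Lemma 4.3.** *Let $h\ge10$, $0<\beta\le1$, $0\le\sigma\le\beta^4/(32h)$ and $F\subset[k]\times[h]$. Suppose that, given the past, bit $r$ equals $1$ with probability at least $1/2+\sigma\mathbf 1_F(r,a_r)$. Then the result is $1$ with probability at least $1/2$. If $\#F\ge\beta^2kh$, this probability is at least $1/2+\beta^4h\sigma/256$. Independent fair bits give a fair result.*

### 4.4 From most labels to all labels

**Lemma 4.4.** *Let $0<\gamma<1$, $0\le\theta\le1-\gamma$ and $16\le\#X_0<\infty$. For every labeling $y\in\{0,1\}^{X_0}$, let $f_y\colon X_0\to[0,\infty)$. Call $x$ fitted if either $y_x=0$ and $f_y(x)\le\theta$, or $y_x=1$ and $f_y(x)\ge\theta+\gamma$. Suppose that, for uniform $y$, the expected fraction of unfitted points is at most $1/100$. Then there are $\theta'\in[0,1]$ and $c_\gamma>0$, the latter depending only on $\gamma$, such that the clipped functions $(f_y-\theta')/c_\gamma$ shatter at least $c_\gamma\#X_0$ points.*

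## 5 Discussion

Positivity makes spike times stable, but it does not make depth statistically free. Under the respective hypotheses of Section 3, the worst-case capacity per synapse at fixed accuracy is of order $\log\mathsf L$ for weights and $\log\log\mathsf L$ for delays.

These are statements about specially designed graphs, and the constants in the lower bounds are very small. They do not predict the behavior of gradient descent on common architectures. We leave open whether Theorem 3.1 holds with $\mathsf M$ polynomial in $\mathsf L$.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $v_\tau$ be the second component of $\lambda^\tau$. Telescoping from time $1$ to time $N+1$ gives $\sum_{\tau=1}^N(v_\tau,v_\tau^2)\equiv N(v_0,v_0^2)$ modulo $Nn^2$. The coordinates on both sides lie in $[N,Nn^2]$, so equality holds over the integers. Hence $\sum_\tau(v_\tau-v_0)^2=0$. Tracks with the same $v$ that meet are equal. ∎

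### A.2 Proof of Lemma 4.2

Choose all masks and hyperplanes independently and uniformly. Fix arbitrary words on level $j$ and an address $\alpha$ of that level. Abbreviate $\beta=\beta_j$, $R=R_j$ and $S'=S_{j-1}$.

*Completeness.* Condition on $z(\alpha)$ and consider a child owned by $\alpha$. Each other parent owns this child independently with probability $2^{-S_j}$, so the expected number of other owners is at most $(1-2\beta)S'$. By Bernstein's inequality, their number exceeds $(1-\beta)S'$ with probability at most $e^{-\beta^2S'/2}$.

The normals of $s$ random hyperplanes are linearly dependent with probability at most $\sum_{i\le s}2^{i-1-S'}\le2^{s-S'}$. Hyperplanes with independent normals intersect. The requests at this child therefore conflict with probability at most

$$e^{-\beta^2S'/2}+2^{1-\beta S'}\le3e^{-\beta^2S'/2}.$$

Let $\delta_j$ be the largest probability of incompleteness on level $j$, over all addresses and all choices of the level-$j$ words. Then $\delta_0=0$ and $\delta_j\le R_j(3e^{-\beta_j^2S_{j-1}/2}+\delta_{j-1})$.

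*Soundness.* We show inductively that $\alpha$ is unsound with probability at most $2^{-\beta R}$. Condition on all level-$j$ masks and on the hyperplanes occurring in level-$j$ requests. This fixes the words on level $j-1$.

Let $u\ne u(\alpha)$. The hyperplanes $A(\alpha,r,a,u)$ have not been conditioned on, and each misses the relevant word with probability $1/2$. Soundness of a child now depends only on the tables at lower-level addresses sharing its entry $\omega_j$. These entries differ for different $(r,a)$. Thus the $R$ pairs expose $u$ independently, each with probability at least $(1-\beta)/2$ by the induction hypothesis.

If $Z$ is the number of exposing pairs, then

$$\Pr(Z<\beta^2R)\le\beta^{-\beta^2R}\,\mathbb E\beta^Z\le\Big(\beta^{-\beta^2}\frac{1+2\beta}{2}\Big)^R\le2^{-(1-4\beta)R}.$$

The last step uses $\beta^{-\beta^2}\le e^{\beta/e}$ and $2+1/e<4\ln2$. A union bound over the $2^{(1-5\beta)R}$ values of $u$ completes the induction.

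Each level-$J$ address therefore fails with probability at most $1/100$. Average over the addresses and their words, and fix tables attaining at most this average. ∎

### A.3 Proof of Lemma 4.3

Consider the *reference chain*, in which each bit has probability exactly $1/2+\sigma\mathbf 1_F(r,a_r)$. Let $U_r(a)$ be its probability of returning $1$ from $a_r=a$. If $U_{r+1}$ is nondecreasing, then laziness gives

$$U_r(a)\le\tfrac12\big(U_{r+1}(a)+U_{r+1}(a+1)\big)\le U_r(a+1).$$

Hence every $U_r$ is nondecreasing, and $U_r(a_r)$ is a submartingale for the given process. It suffices to treat the reference chain.

Put $g(a)=\sin(\pi(a-\frac12)/h)$ and $\chi=\cos^2(\pi/2h)$. Since $\psi(0)=\psi(1)$ and $\psi(h+1)=\psi(h)$,

$$\mathbb E\psi(a_{r+1})=\chi\,\mathbb E\psi(a_r)+\sigma\sin(\pi/h)\,\mathbb E\big[\mathbf 1_F(r,a_r)g(a_r)\big].\tag{A.1}$$

As $\mathbb E\psi(a_1)=0$, this proves the first and last assertions.

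Now suppose $\#F\ge\beta^2kh$, and let $Z=\sum_r\mathbf 1_F(r,a_r)g(a_r)\in[0,k]$. Because $g(a)\ge\min\{a,h+1-a\}/h$, at least $\beta^2kh/2$ pairs in $F$ have $g(a)\ge\beta^2/4$. Under fair bits each $a_r$ is uniform, so $Z$ has mean at least $\beta^4k/8$.

The likelihood ratio of the reference chain to the fair chain has second moment at most $(1+4\sigma^2)^k\le1+8\sigma^2h^2$. Their total variation distance is thus at most $2\sigma h\le\beta^4/16$. Hence $\mathbb EZ\ge\beta^4k/16$ in the reference chain.

Finally, $\chi^k\ge1/16$ and $\sin(\pi/h)\ge2/h$. Iterating (A.1) gives $\mathbb E\psi(a_{k+1})\ge\beta^4h\sigma/128$. ∎

### A.4 Proof of Lemma 4.4

We use [15, Theorem 1] in the following form. Suppose that $K$ functions bounded by $1$ are $s$-separated in $L^2$ of a probability measure, where $0<s<1$. Then there are at least $c\log K/\log(2/s)$ points $x$, with levels $\theta_x$, on which these functions realize every pattern of the alternatives $f(x)\le\theta_x$ and $f(x)\ge\theta_x+cs$.

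By Markov's inequality, at least half of all labelings leave at most a fraction $1/50$ of the points unfitted. A Hamming ball of radius $\#X_0/4$ has measure at most $e^{-\#X_0/8}$. We can therefore greedily select $e^{\#X_0/16}$ of these labelings at mutual distances exceeding $\#X_0/4$.

Any two of the corresponding functions $\min\{f_y,1\}$ differ by at least $\gamma$ on a fifth of $X_0$. Apply the quoted theorem with $s=\gamma/3$. Its alternatives hold for the untruncated $f_y$ as well. By the pigeonhole principle, a fraction of the points, depending only on $\gamma$, have levels in a common interval of length $cs/2$. Keep these points, let $\theta'$ be their largest level, and take $c_\gamma\le cs/2$ sufficiently small. ∎

### A.5 Proof of Theorem 3.1

**Step 1: Parameters.** Let $\ell$ be a large power of two and $J=\ell+1$. Choose

$$\beta_j=1/\ell,\quad h_j=2^8\ell^5\quad(j\le\ell),\qquad\beta_J=1/8,\quad h_J=2^{-17}\ell^9,$$

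together with $k_j=h_j^2$, $S_0=S_1$ and $n_0=\ell^2$. Then $R_1\cdots R_J=\ell^{O(\ell)}$ and $\beta_j^2S_{j-1}\ge\ell^{13}$. Thus Lemma 4.2 applies, and we fix its tables. Equation (4.1) gives $T_0\le CT_J$.

Put $\sigma_j=\ell^{j-\ell-9}$ for $0\le j\le\ell$, and $\sigma_J=2^{-37}$. For every $j\in[J]$,

$$\sigma_{j-1}\le\frac{\beta_j^4}{32h_j},\qquad\sigma_j=\frac{\beta_j^4h_j\sigma_{j-1}}{256}.\tag{A.2}$$

Let $n=2^{\ell^{C_1}}$, where the integer $C_1$ is chosen in Step 6. A *lane* is an $(N_0,n)$-track, and $\Pi$ now denotes the set of lane positions. Every lane carries its own memory, with its own words but the same tables.

Let $q=\ell^{\ell/4}$ and $D=\lceil S_0/\log_2q\rceil$. Represent words of level $0$ injectively by vectors $\xi\in\{0,1/q,\dots,(q-1)/q\}^D$. In every lane, each level-$0$ address has $2D+2$ *cells*, with contents

$$\xi_i^2,\quad1-\xi_i\quad(i\in[D]),\qquad0,\qquad1.$$

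A cell with content $\zeta$ is a coin showing $1$ with probability $1/4+\zeta/2$.

**Step 2: Inputs.** Let $X_0$ consist of the triples $(\mu,\alpha,i)$, where $\mu$ is a lane, $\alpha=(\lambda_0,\dots,\lambda_J)$ has level $J$, and $i\in[S_J]$. The label of this triple is stored as bit $i$ of $y(\alpha)$ in lane $\mu$. Since $T_0\le CT_J$,

$$\#\text{cells}\le C\,\#X_0/\log q.\tag{A.3}$$

The *start string* of the triple is $(\mu(1),\alpha,i)$. Its *end string* lists $\mu(N_0+1)$ and all $\lambda_j(N_j+1)$. Write each string with $b=\ell^{O(1)}$ bits, and regard it as a polynomial of degree less than $b$ over $\mathbb F_P$, for a prime $P\in[2b,4b]$.

For each of the two strings $w$ and all $s,s'\in\mathbb F_P$, the input has a coordinate $\mathbf 1[w(s)\ne s']$. To *compare* a string $w'$ with $w$, chance draws $s$ uniformly and the player pays coordinate $(s,w'(s))$. The expected payment is $0$ if $w'=w$, and at least $1/2$ otherwise.

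**Step 3: The game.** We define procedures $\operatorname{Test}_j(\alpha,\hat y)$, which examine the claim $y(\alpha)=\hat y$ and return a bit and an address. A node records only the current instruction, the current lane position, and the data specified below. There is no call stack, so a procedure's nodes are shared by all its callers.

For $j\ge1$, set $u=\hat y+z(\alpha)$ and start an $h_j$-counter. In round $r$, with counter value $a$, the node records $(\alpha,r,a,u)$, and the following happens.

1. The player picks $\hat y'\in A(\alpha,r,a,u)$.
2. The game runs $\operatorname{Test}_{j-1}(\alpha[r,a,u],\hat y')$.
3. The player *names* a track through the position recorded in the entry $\omega_j$ of the returned address. This selects a parent, which becomes the current $\alpha$. The game recovers $(r,a,u)$ from $\omega_j$ and feeds the returned bit to the counter.

After $k_j$ rounds, the procedure returns the counter's result and the current address.

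For $j=0$, write $\alpha=(\lambda_0;\omega)$, let $\tau$ be the rank of $(r_J,\dots,r_1)$, and let the vector $\eta$ represent $\hat y$.

(a) Chance draws $i\in[D]$ uniformly. It then selects the index of the cell for $\xi_i^2$, $1-\xi_i$, $0$ or $1$, with respective probabilities

$$\frac14,\qquad\frac{\eta_i}2,\qquad\frac{1-\eta_i^2}4,\qquad\frac12-\frac{\eta_i}2+\frac{\eta_i^2}4.$$

Only this index, $\omega$, $\lambda_0(\tau)$ and the lane position are retained.

(b) The player *names* a lane $\mu'$ occupying the current lane position at time $\tau$.

(c) Chance draws one of the $n_0$ tracks $\lambda'$ through $\lambda_0(\tau)$ uniformly. It tosses the selected cell of $(\lambda';\omega)$ in lane $\mu'$. Only the outcome, $\lambda'$, $\omega$ and the new lane position $\mu'(\tau+1)$ are retained.

(d) The player *names* a track $\lambda''$ through $\lambda'(\tau)$. The procedure returns the address $(\lambda'';\omega)$. Its bit is the outcome of the toss if $\lambda''=\lambda'$, and a fresh fair bit otherwise.

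At the root, the player chooses a candidate start string $(p,\alpha',i')$ and a word $\hat y$ with $\hat y_{i'}=0$. With probability $1/2$, the candidate is compared with the true start string. Otherwise, the game runs $\operatorname{Test}_J(\alpha',\hat y)$ from lane position $p$ and enters the *final stage*. There, with probability $1/3$, the player pays the returned bit. With probability $2/3$, the end string computed from the current lane position and address is compared with the true one.

The game is acyclic because the rounds advance lexicographically. Only the cells depend on the labels.

**Step 4: Legal play.** Fix an input triple and suppose the player chose its start string. Call a play *legal* if every naming step names the lane, or the corresponding track, of that triple. Under legal play, the bit of $\operatorname{Test}_j(\alpha,\hat y)$ has the following properties.

- (i) It equals $1$ with probability at least $1/2$.
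- (ii) If $\alpha$ is complete and $\hat y=y(\alpha)$, the player can make it fair.
- (iii) If $\alpha$ is sound and $\hat y\ne y(\alpha)$, it equals $1$ with probability at least $1/2+\sigma_j$.

For $j=0$, the cell selected in (a) has mean content $\frac12+\frac1{4D}\|\xi-\eta\|_2^2$. The returned bit therefore equals $1$ with probability

$$\frac12+\frac{\|\xi-\eta\|_2^2}{8Dn_0}.$$

All three assertions follow, because $(8Dn_0q^2)^{-1}\ge\sigma_0$.

For $j\ge1$, use induction, Lemma 4.3 and (A.2). In (ii), completeness allows the player to claim the true word of every child visited. In (iii), let $F$ be the set of pairs exposing $u$. At each such pair the child is sound, and every permitted claim about it is false.

**Step 5: The value.** By Lemma 4.1, an illegal play produces a wrong end string. Its final stage costs at least $\frac23\cdot\frac12=\frac13$ in expectation, whereas that of a legal play costs at most $\frac13$. Replacing a strategy by a legal continuation at its first illegal move thus never increases its cost.

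If the label is $0$ and the address is complete, (ii) shows that the value is at most $1/12$.

Suppose the label is $1$ and the address is sound. A wrong start string costs at least $1/4$. The correct start string forces a false claim. By (iii), the value is at least $1/12+2^{-37}/6$.

**Step 6: The network.** Each choice node in (b), together with its nodes in (c), forms a *reading tree*. It computes a minimum of $n$ averages of $n_0$ cells. Every cell occurs in exactly one reading tree.

Call the roots of these trees, and all nodes outside them, *control nodes*. A nonterminal control node is specified by a lane position and $\ell^{O(1)}$ further bits, with an exponent independent of $C_1$. The edges outside the reading trees, including those at the root and in comparisons, therefore number at most $\#\Pi\cdot P\cdot2^{\ell^{C_0}}$ for an integer $C_0\ge2$ independent of $C_1$. Here the two edges leaving a cell are counted with its tree. Set $C_1=C_0+1$.

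Replace every node by a balanced binary tree of nodes of the same kind. The resulting depth is $\ell^{O(\ell)}$. By Lemma 2.1, realize each cell and each fair average exactly by one neuron. Approximate the remaining binary nodes as described after that lemma, with $H=\ell^2$. All gates preserve $[0,1]$ and are nonexpansive. Hence the error at the root is at most $\ell^{O(\ell)}2^{-\ell^2}\le2^{-42}$.

A reading tree uses $O(nn_0+nH)=O(nn_0)$ synapses, which is $O(1)$ per cell.

Lemma 2.1 requires the predecessors of a neuron to have a common time offset, so the network must be layered. Each reading tree is already layered, as $n$ and $n_0$ are powers of two. Attach to every control neuron a chain of $\ell^{O(\ell)}$ relays, from which its value can be read in any later layer. The control part then has at most

$$\#\Pi\cdot P\cdot2^{\ell^{C_0}}\ell^{O(\ell)}\le n\,\#\Pi=\#\text{lanes}\le\#\text{cells}$$

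synapses. The depth is at most $\ell^{C_2\ell}$ for an absolute constant $C_2$.

**Step 7: Conclusion.** Given $\mathsf L$, take the largest power of two $\ell$ with $\ell^{C_2\ell}\le\mathsf L$. Then $\log q\ge c\log\mathsf L$. Relay the root to layer $\mathsf L$. Add a second output, joined to the constant input $0$ by $\mathsf L$ relays. Delete all neurons and input coordinates that lead to neither output.

The difference $f_y$ of the two output spike times is within $2^{-42}$ of the value of the game. Since ${\rm d}_0^2+\mathsf L\le n$, (A.3) gives $\mathsf M\le C\#X_0/\log\mathsf L$. Also ${\rm d}_0=\ell^{O(1)}$ and $\mathsf M\le2^{\ell^{O(1)}}$.

By Step 5 and Lemma 4.2, Lemma 4.4 applies with $\theta=1/12+2^{-42}$ and $\gamma=2^{-41}$. It supplies a fixed decoder with absolutely bounded entries and a shattered set of size $c\#X_0$. All synaptic weights lie in $[1/4,1]$ and all delays in $\{0,1,2\}$. ∎

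### A.6 Proof of Corollary 3.2

By (2.2), the class of square losses has entropy at most $C\mathsf M\log(\mathsf L/\varepsilon)$. Symmetrization and Dudley's entropy integral give the upper bound.

Let $X$ be a shattered set of size $\nu$, with $c\mathsf M\log\mathsf L\le\nu\le m$, and let $\mathcal D$ be uniform on $X\times\{0,1\}$. Let $Z_x$ be the difference between the two label counts at $x$. The majority labeling has risk $1/2$ and empirical risk $\frac12-\frac1{2m}\sum_x|Z_x|$. We have $\mathbb EZ_x^2=m/\nu$ and $\mathbb EZ_x^4\le4(m/\nu)^2$. Hölder's inequality gives $\mathbb E|Z_x|\ge\frac12\sqrt{m/\nu}$, so the expected gap is at least $\frac14\sqrt{\nu/m}$.

For the last assertion, put mass $1/(2m)$ on each of $\nu-1$ points of $X$, and the remaining mass on the last point. Choose the target labels uniformly. Each light point is unseen with probability at least $1/2$, and any prediction there then has expected loss at least $1/4$. The average risk is at least $(\nu-1)/(16m)$. ∎

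### A.7 Proof of Theorem 3.3

If $\rho=0$, the functions are constant, so assume $\rho>0$. Fix the delays. Let $t_v^0$ be the spike times obtained when every input neuron fires at its earliest time over the cube. Define

$$s_v=\frac{t_v-t_v^0}{\rho},\qquad g_e=\frac{|t_u^0+d_e-t_v^0|}{\rho}\quad\text{for }e=(u,v).$$

Let $I_v\ne\emptyset$ consist of the synapses entering $v$ with $t_u^0+d_e<t_v^0$. The firing condition says $\rho\sum_{e\in I_v}\mathsf w_eg_e=1$. Substituting this for the $1$ in (2.1) gives

$$s_v=\min_{I\ne\emptyset}\frac{\sum_{e=(u,v)\in I}\mathsf w_es_u+\sum_{e\in I\triangle I_v}\mathsf w_eg_e}{\sum_{e\in I}\mathsf w_e}.\tag{A.4}$$

At input neurons $s_v\in[0,1]$. Taking $I=I_v$ shows that this holds at every neuron.

If $g_e\ge\kappa$ and $e\in I\triangle I_v$, the quotient in (A.4) is at least $1$, so $I$ is no better than $I_v$. We may therefore truncate every $g_e$ at $\kappa$ without changing any $s_v$.

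Put $\delta=\varepsilon/(4\Lambda)$ and $\eta=\delta/(\kappa\mathsf L)$. Round each $g_e$ up to $\tilde g_e\in\{\eta(1+\delta)^i:i\ge0\}$, so that $g_e\le\tilde g_e\le(1+\delta)g_e+\eta$. Define $\tilde s_v$ by (A.4) with these values and the same inputs. All terms are nonnegative, so induction gives

$$s_v\le\tilde s_v\le(1+\delta)s_v+l\kappa\eta$$

whenever the longest path to $v$ has length $l$. In particular, $|\tilde s_v-s_v|\le2\delta$. The multiplicative error does not accumulate with depth.

Each synapse has at most $2+2\delta^{-1}\log(\kappa^2\mathsf L/\delta)$ possible rounded values, and two possibilities for membership in $I_v$. The unclipped output is $\rho W_{\rm out}s+b'$ for a constant $b'$. Because of clipping, we may restrict $b'$ to $[-\Lambda,1+\Lambda]$ and round it to within $\varepsilon/2$. The total error is at most $2\delta\Lambda+\varepsilon/2=\varepsilon$. Counting these choices proves the theorem. ∎

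### A.8 Proof of Theorem 3.4

We modify the construction of Appendix A.5. Let $k$ be a large power of two, and take

$$J=1,\qquad k_1=k,\qquad h_1=n_0=1,\qquad\beta_1=1/8,\qquad S_0=256\log_2k,\qquad n=2^{k^2}.$$

Lemma 4.2 applies. Let $q$ be a power of two within a factor two of $\sqrt{\log k}$. Put $D=\lceil S_0/\log_2q\rceil$ and $K=2^{11}D$, so that $K^q\le k$.

**Cells.** Represent words of level $0$ by $\xi\in\{0,\dots,q-1\}^D$. Cells now hold *tolls*, which are added to the player's payment. Their values are

$$\frac{K^{\xi_i}}{16k},\quad\frac{K^{q-\xi_i}}{16k}\quad(i\in[D]),\qquad0,$$

and all are at most $1/2$. For a claim $\eta$, step (a) draws $i$ uniformly. It selects the first two cells with probabilities $K^{-\eta_i}/2$ and $K^{\eta_i-q}/2$, and the zero cell otherwise. The expected toll is

$$\frac1{32kD}\sum_{i=1}^D\big(K^{\xi_i-\eta_i}+K^{\eta_i-\xi_i}\big).$$

This equals $1/(16k)$ for a true claim and is at least $64/k$ for a false one.

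**The game.** Replace (c) and (d) by payment of the selected toll in the named lane, followed by the same update of the lane position. The track $\lambda_0$ is determined by its position, since $n_0=1$. Drop the counter and the returned bits. The final stage always compares end strings.

For label $0$ at a complete address, truthful play shows that the value is at most $1/32$.

For label $1$ at a sound address, a wrong start string again costs at least $1/4$. Consider the test run from the correct start, and let $\pi$ be the probability of illegal play. Illegal play incurs an expected final payment of at least $1/2$. Charge this amount to the round of the first illegal move.

An exposing round that is entered legally is then charged at least the selected toll of the true lane. Indeed, the player either pays that toll or is charged $1/2$. There are at least $k/64$ exposing rounds, each entered legally with probability at least $1-\pi$. The test therefore costs at least $\max\{1-\pi,\pi/2\}\ge1/3$, and the value of the game is at least $1/6$.

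**The network.** All node values lie in $[0,1+k/2]$. By (2.1), the following neurons have a common latency $k$.

- Two weights $1/(2k)$, with zero delays, give an exact fair average on $[0,k]$.
- Two weights $2^k$, with delays $k$, give a minimum to within $2^{-k}$.
- One weight $1$, with delay $k-1+\zeta$, adds the toll $\zeta$. For $\zeta=0$ it is a relay.

Thus $\kappa\le2$, and a reading tree needs $O(1)$ synapses per cell. Realize the remaining binary chance nodes by $k$ fair averages each, and synchronize as in Step 6. The depth is at most $k^{C_3}$ for an absolute constant $C_3$, and the total error is $k^{O(1)}2^{-k}$. The control part has at most $\#\Pi\cdot2^{O(k)}\le n\,\#\Pi$ synapses.

Choose the largest power of two $k$ with $k^{C_3}\le\mathsf L$, and extend the network by relays to depth $\mathsf L$. By (4.1),

$$\#E\le C\,\frac{\#X_0}{\log q}\le C\,\frac{\#X_0}{\log\log\mathsf L}.$$

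Only delays depend on the labels. Lemma 4.4, with $\theta=1/16$ and $\gamma=1/16$, supplies a decoder of constant gain and a shattered set of size $c\#X_0$. The common latency is absorbed into $b_{\rm out}$. ∎
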